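# COMPLETENESS BEYOND CAUSAL INPUT LISTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geiger and Pearl proved that *d-separation* finds every conditional independence implied by a causal input list. Such a list has one statement per variable, and that statement mentions all of the variable's predecessors. We prove completeness theorems for two larger classes of lists. A list is *progressive* if no statement, taken alone, constrains the variables mentioned before it. For these lists the semi-graphoid axioms are complete, and a graphical test decides implication in polynomial time. A list is *pooled* if it is a union of causal lists with a common ordering. Here the axioms are incomplete, but a new criterion, *swap-separation*, is sound and complete. Inference from pooled lists is PSPACE-complete, whereas two causal lists with unrelated orderings are known to give an undecidable problem. In both classes, probabilistic and database implication coincide.

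## INTRODUCTION AND SUMMARY OF RESULTS

The formal study of conditional independence rests on a few rules due to Dawid [1979]. Write $I(X,Z,Y)$ for the statement that $X$ and $Y$ are independent given $Z$, and let juxtaposition denote union. The *semi-graphoid* axioms are

$$I(X,Z,Y)\Rightarrow I(Y,Z,X)\qquad\text{(symmetry)}\tag{1.a}$$
$$I(X,Z,YW)\Rightarrow I(X,Z,Y)\qquad\text{(decomposition)}\tag{1.b}$$
$$I(X,Z,YW)\Rightarrow I(X,ZW,Y)\qquad\text{(weak union)}\tag{1.c}$$
$$I(X,ZY,W)\ \&\ I(X,Z,Y)\Rightarrow I(X,Z,YW)\qquad\text{(contraction)}\tag{1.d}$$

A *causal input list* has one statement $I(i,S_i,U_{(i)}-S_i)$ for each variable $i$, where $U_{(i)}=\{1,\dots,i-1\}$. The sets $S_i$ are the parent sets of a directed acyclic graph (DAG). Verma and Pearl [1988] showed that d-separation in this DAG yields the statements derivable from the list by (1). Geiger and Pearl [1988, Theorem 3] showed that the list has no other consequences.

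Their theorem has since been extended to deterministic nodes [Geiger, Verma & Pearl, 1990], to prescribed state spaces [Meek, 1995; Boeken et al., 2024], to functions of the variables [Garrabrant et al., 2024] and to approximate implication [Kenig, 2021]. Fewer results change the form of the list. Completeness is known for marginal statements [Geiger, Paz & Pearl, 1991], for statements that mention all the variables [Geiger & Pearl, 1993], for lists of two statements [Studený, 1997] and, under positivity, for chain graphs [Studený & Bouckaert, 1998]. For arbitrary lists implication is undecidable [Li, 2023; Kühne & Yashfe, 2022], and it stays so for a union of two causal lists [Li, 2024].

Causal lists demand a good deal of an expert. The expert must relate each variable to every one of its predecessors, and may offer only one explanation for it. We therefore ask three questions:

1. Does completeness survive when the judgements are partial?
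2. What follows from several causal lists that share an ordering?
3. How hard is it to find out?

We answer them as follows.

1. It survives for all *progressive* lists. These may leave out any predecessors and may introduce a variable inside a conditioning set. They include every sequence of statements about pairs, $I(a,Z,b)$, in which each statement mentions a new variable. The axioms remain complete, and the test remains graphical and polynomial.
2. The consequences are exactly the *swap-separated* statements. Some of them cannot be derived from (1).
3. The second problem is PSPACE-complete, even for two lists and a query on three variables.

Each of the first two answers extends the theorem of Geiger and Pearl. Both also hold for qualitative database dependencies, a case their paper left unexamined. We know of no earlier completeness theorem that covers either class. The closest work on the second question is [del Sagrado & Moral, 2003], where networks with a common ordering are combined by intersecting their parent sets. That step relies on the intersection axiom, which can fail when some events have probability zero.

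## SOUNDNESS AND COMPLETENESS

The variables are $V=\{1,\dots,n\}$. Their domains are finite and of unrestricted size. The three sets in a statement $\sigma$ are disjoint, and $[\sigma]$ denotes their union. A statement with an empty side ($X$ or $Y$) is *trivial* and counts as derivable. We write $X+i$ for $X\cup\{i\}$.

**Definition:** A distribution $P$ *obeys* $I(X,Z,Y)$ if $P(x,y,z)P(z)=P(x,z)P(y,z)$ for all values. A *relation*, that is, a nonempty set of assignments to $V$, obeys it if $(x,y,z)$ occurs whenever $(x,z)$ and $(y,z)$ occur. A statement is a *valid consequence* of a list $L$ if every distribution obeying $L$ obeys it. It is a *qualitative consequence* if the same holds for relations.

The axioms (1) are sound under both readings. If a distribution obeys a statement, so does its support.

Suppose an expert says that, given the state of a road, accidents are independent of rain, and has no opinion on how the season enters. No causal list in which the season precedes accidents expresses just this. Still, the judgement shares one feature with causal statements: it puts no constraint on the variables already discussed. This feature is all that completeness requires.

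**Definition:** In a sequence of statements, a variable is *new* in the first statement that mentions it. A statement $I(X,Z,Y)$ is *conservative* if all of $X$ is new, or all of $Y$ is new, or some variable of $Z$ is new. A list is *progressive* if it can be arranged so that every statement is conservative.

A statement that is not conservative gives, by decomposition, a nontrivial statement about the old variables. A suitable arrangement, if one exists, can be found greedily from the end of the list.

Progressive lists have a normal form. Number the variables in order of appearance, placing last within each statement its new side or one of its new conditioning variables. Split a statement with new side $X=\{x_1,\dots,x_r\}$ into the statements $I(x_j,Z+x_1+\dots+x_{j-1},Y)$, which together are equivalent to it under (1). Give every remaining variable $i$ the trivial statement $I(i,\varnothing,\varnothing)$. Each variable $i$ is now the largest variable of exactly one statement $\tau_i$. This is either an *effect statement* $I(i,S,T)$ or a *screening statement* $I(S,W+i,T)$.

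**Definition:** The *sweep graph* of $\sigma=I(X,Z,Y)$ is the undirected graph on $V$ built as follows. Start with no edges and with $R=XYZ$. While $R$ is nonempty, let $i=\max R$ and apply one of three rules.

1. If $\tau_i=I(i,S,T)$ and $R\subseteq[\tau_i]$, make $S+i$ a clique and replace $R$ by $(R-i)\cup S$.
2. If $\tau_i=I(S,W+i,T)$, $R\subseteq[\tau_i]$ and $W+i\subseteq Z$, make each of $R\cap S$ and $R\cap T$ a clique, and stop.
3. Otherwise make $R$ a clique, and stop.

Now suppose that two experts agree on the order of events. One says that an alarm responds only to a first sensor, and the other that it responds only to a second. If both are right, the alarm responds to information that the sensors share. It need not be independent of them, since both may report the same reading.

**Definition:** A *pooled list* assigns to each variable $i$ a nonempty family $\mathcal S_i$ of subsets of $U_{(i)}$. It consists of the statements $I(i,S,U_{(i)}-S)$ for all $i$ and all $S\in\mathcal S_i$.

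To motivate the criterion, give each variable a private source of randomness and run the system twice, with the same outcome on $Z$. A set $J\subseteq V$ names the hybrid run that takes the sources in $J$ from the second run and the others from the first. Thus $\varnothing$ and $V$ name the original runs. The relation $J\approx_i K$ below records that two hybrids are forced to give $i$ the same value. We say that $J$ and $K$ *agree on* $A$ if $J\cap A=K\cap A$.

**Definition:** Given a pooled list and a set $Z$, define equivalence relations $\approx_1,\dots,\approx_n$ on the subsets of $V$, in this order. Write $J\approx_S K$ if $J\approx_j K$ for all $j\in S$.

- Let $\sim_i$ be the transitive closure of the union of the relations $\approx_S$, $S\in\mathcal S_i$.
- Put $J$ and $K$ in the same class of $\approx_i$ if $J\sim_i K$ and they agree on $\{i\}$.
- If $i\in Z$, merge the class of $\varnothing$ with the class of $V$.

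$Z$ *swap-separates* $X$ from $Y$ if some set $J$ satisfies

$$J\approx_{XZ}\varnothing\qquad\text{and}\qquad J\approx_{YZ}V.\tag{2}$$

Our main results are the next three theorems, which are proved in the appendix.

**Theorem 1 (completeness for progressive lists):** Let $L$ be a progressive list and $\sigma=I(X,Z,Y)$ any statement. The following are equivalent:

(i) $\sigma$ is a valid consequence of $L$;

(ii) $\sigma$ is a qualitative consequence of $L$;

(iii) $\sigma$ is derivable from $L$ by (1);

(iv) every path from $X$ to $Y$ in the sweep graph of $\sigma$ meets $Z$.

**Theorem 2 (completeness for pooled lists):** Let $L$ be a pooled list and $\sigma=I(X,Z,Y)$ any statement. The following are equivalent:

(i) $\sigma$ is a valid consequence of $L$;

(ii) $\sigma$ is a qualitative consequence of $L$;

(iii) $Z$ swap-separates $X$ from $Y$.

**Theorem 3 (complexity):** Deciding whether a statement is a valid consequence of a pooled list is PSPACE-complete. It remains so when the list is a union of two causal lists and $X,Z,Y$ are single variables.

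From the normal form, condition (iv) of Theorem 1 takes $O(n^3)$ steps to check. For a causal list only the first rule of the sweep is used, and the result is the moral graph of $XYZ$ and its ancestors. Separation in that graph is d-separation [Lauritzen et al., 1990]. Hence both of our criteria reduce to d-separation on causal lists, and the theorem of Geiger and Pearl is a special case. Theorem 3 shows that pooled lists have no sound and complete polynomial criterion unless P = PSPACE.

Two examples show the criteria at work. The list

$$\{I(2,\varnothing,1),\ I(3,2,1),\ I(4,3,1),\ I(2,5,4),\ I(6,4,25)\}$$

is progressive. The sweep for $I(6,5,2)$ draws the edge 4–6 and stops by rule 2, so this statement is valid. The sweep for $I(1,\varnothing,4)$ draws only 3–4 and 2–3, so it too is valid. The sweep for $I(1,\varnothing,24)$ stops at once by rule 3, and this statement is not valid. Thus 1 must be independent of 2 and of 4, but need not be independent of the pair. No DAG displays this pattern, and no normal distribution realizes it. The normal counterexamples of Geiger and Pearl therefore cannot prove Theorem 1.

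Next consider the pooled list

$$\mathcal S_1=\mathcal S_2=\mathcal S_3=\{\varnothing\},\quad \mathcal S_4=\{13\},\quad \mathcal S_5=\{23\},\quad \mathcal S_6=\{12,\,24,\,15\}\tag{3}$$

and the query $I(123,45,6)$. Call $J$ *constant on* $A$ if it contains $A$ or is disjoint from $A$. Then $J\approx_4K$ means that $J$ and $K$ agree on $134$ or are both constant on it. The relation $\approx_5$ has the same description with $235$. Hence

$$\{6\}\ \approx_{24}\ \{1,3,4\}\ \approx_{12}\ \{1\}\ \approx_{15}\ V.$$

It follows that $\{6\}\approx_6V$, so $J=\{6\}$ satisfies (2) and the query is valid.

## EXTENSIONS AND ELABORATIONS

The proof of Theorem 1 removes one variable at a time and assumes nothing about the statements that remain. It therefore gives a completeness theorem relative to an arbitrary list.

**Theorem 4 (relative completeness):** Let $L$ be obtained from any list $L_0$ by appending conservative statements. Every valid consequence of $L$ is derivable by (1) from the appended statements and the valid consequences of $L_0$. If $L_0$ is pooled, validity can be decided in polynomial space.

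**Proof:** Put the appended statements in normal form, and apply Lemma 1 of the appendix to the variables outside $L_0$, from last to first. Each application either settles the query or reduces it to at most two alternative queries on earlier variables, and it supplies the derivation. The recursion has depth at most $n$, so the last assertion follows from Theorem 3. $\square$

The same proof extends the inequality of Kenig [2021] from causal lists to progressive lists. Let $h(\sigma)$ be the conditional mutual information whose vanishing $\sigma$ asserts.

**Theorem 5 (approximate implication):** If $\sigma$ is a valid consequence of a progressive list $L$, then $h(\sigma)\le\sum_{\tau\in L}h(\tau)$ in every distribution.

**Proof:** By the chain rule, passing to the normal form preserves the sum. Decomposition and weak union do not increase $h$, and contraction adds the values of its two premises. The derivation obtained from Lemma 1 uses each $\tau_i$ at most once. $\square$

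For pooled lists, no criterion that merely computes the closure under (1) can be complete.

**Theorem 6:** The valid consequence $I(123,45,6)$ of list (3) is not derivable from that list by (1).

**Proof:** If $r$ is a submodular set function, the statements satisfying $r(XZ)+r(YZ)=r(XYZ)+r(Z)$ are closed under (1). We construct an $r$ for which (3) holds and the query fails. In a vector space with basis $a_1,a_2,b_1,b_2,c$, assign to the variables $1,\dots,5$ the subspaces

$$\langle a_1,a_2\rangle,\quad\langle b_1,b_2\rangle,\quad\langle c\rangle,\quad\langle a_1+c,a_2+c\rangle,\quad\langle b_1+c,b_2+c\rangle.$$

For $A\subseteq\{1,\dots,5\}$ let $r(A)$ be the dimension of the span. Let $\mathcal M$ consist of the sets of rank 5 and the pairs $12,24,15$. These pairs have rank 4 and their proper supersets have rank 5, so $\mathcal M$ is closed upward. Put $r(A+6)=r(A)$ for $A\in\mathcal M$, and $r(A+6)=r(A)+1$ otherwise.

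By upward closure, submodularity could fail only for sets $A+6$ and $B+6$ with $A,B\in\mathcal M$ and $A\cap B\notin\mathcal M$. There we need $r(A)+r(B)>r(A\cup B)+r(A\cap B)$. If both sets have rank 5, this holds because $r(A\cap B)\le4$. Otherwise $A\cap B$ has at most one element, so the left side is at least 8 and the right side at most 7.

The statements of (3) hold for $r$, because $r(123)=r(1)+r(2)+r(3)$ and each of $4,5,6$ adds no rank to any of its parent sets or to its set of predecessors. The query fails, because $r(12345)+r(456)=10$ while $r(V)+r(45)=9$. $\square$

Marginal queries to a pooled list are easy. When $Z=\varnothing$, induction shows that $\approx_i$ is agreement on the set

$$A_i=\{i\}\cup\bigcap_{S\in\mathcal S_i}\ \bigcup_{j\in S}A_j.$$

So $I(X,\varnothing,Y)$ is valid exactly when $A_x\cap A_y=\varnothing$ for all $x\in X$ and $y\in Y$. A single conditioning variable thus takes the problem from polynomial time to PSPACE-completeness.

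Theorem 2 also accommodates variables declared to be *deterministic* functions of their predecessors. For such a variable $i$, omit agreement on $\{i\}$ from the definition of $\approx_i$. In the soundness proof the source $\lambda_i$ then has only one possible value. In the completeness proof the value of $i$ becomes a function of its predecessors. Nothing else changes.

The hypotheses cannot be relaxed in the most obvious ways. If we ask only that each statement mention a new variable, then any list can be encoded by adding a dummy variable to one side of each statement, and implication becomes undecidable. If pooled lists need not share an ordering, it is undecidable by [Li, 2024].

Two questions are not settled here. One is the case in which a variable carries several statements that also omit predecessors. The other is the soundness of swap-separation for continuous variables. Theorem 1 holds for arbitrary distributions, because the axioms are sound for them and our counterexamples are finite.

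## ACKNOWLEDGMENT

Several devices in the proofs are borrowed. The product of models is the Armstrong construction of Fagin [1982], as used by Geiger and Pearl. The two-point mixture in Lemma 1 is the computation behind weak transitivity for a binary conditioning variable [Pearl, 1988]. The sources in Theorem 2 are response functions [Balke & Pearl, 1994], and $\sim_i$ expresses common information in the sense of Gács and Körner [1973]. Proving independence by splitting a product space is also the basis of [Garrabrant et al., 2024], where the functions on that space are fixed in advance. The counterexample in Theorem 2 is in the spirit of the chase [Maier et al., 1979], and the function in Theorem 6 is modelled on the Vámos matroid.

# APPENDIX

In Lemma 1 and the proof of Theorem 1, *model* may be read throughout as "distribution" or throughout as "relation", and $\models$ is the corresponding notion of consequence. The *law* of $Y$ at an occurring value $b$ of a set $B$ is the conditional distribution of $Y$, or the set of values of $Y$ that occur with $b$. A model obeys $I(X,Z,Y)$ exactly when the law of $Y$ at $(x,z)$ depends only on $z$.

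The *coin model* consists of independent fair bits, or of all binary assignments. It obeys every statement. In the *product* of two models, each variable takes a pair of values, drawn independently from the two factors. Laws in the product are products of laws, so the product obeys every statement that both factors obey.

**Lemma 1:** Let $L$ be any list on a set $U$ of variables, and let $i\notin U$. Let $\tau$ be an effect or screening statement for $i$ on $U+i$, and put $L'=L\cup\{\tau\}$. Let $\sigma=I(X,Z,Y)$ be a nontrivial statement on $U+i$, and put $R=XYZ$.

(a) If $i\notin R$, then $L'\models\sigma$ iff $L\models\sigma$.

(b) If $i\in R\not\subseteq[\tau]$, then $L'\not\models\sigma$.

(c) If $i\in R\subseteq[\tau]$ and $\tau=I(S,W+i,T)$, then $L'\models\sigma$ iff $W+i\subseteq Z$ and, possibly after interchanging $X$ and $Y$, we have $X\subseteq S$ and $Y\subseteq T$. In that case $\sigma$ is derivable from $\tau$.

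(d) If $i\in R\subseteq[\tau]$ and $\tau=I(i,S,T)$, then $L'\models\sigma$ iff, possibly after interchanging $X$ and $Y$, we have $Y\cap(S+i)=\varnothing$ and $L\models\sigma'$, where

$$\sigma'=I(X',Z',Y),\qquad X'=(X\cup S)-(Z+i),\qquad Z'=Z-i.$$

In that case $\sigma$ is derivable from $\tau$ and $\sigma'$.

**Proof of (a):** Every model of $L$ extends to a model of $L'$. For an effect statement let $i$ be constant. For a screening statement let $i$ be a copy of all of $U$.

**Proof of (b):** Take the coin model on $U$ and let $i$ be the sum modulo 2 of the variables in $R-i$. One summand lies outside $[\tau]$, so the variables of $[\tau]$ form a coin model and $\tau$ holds. The parity of $X$ is determined by $YZ$ but not by $Z$, so $\sigma$ fails.

**Proof of (c):** Under the stated condition, $\sigma$ follows from $\tau$ by symmetry, decomposition and weak union. Suppose the condition fails, and take the coin model on $U$.

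If $i\notin Z$, say $i\in X$, let $i$ copy $U$. Then $\tau$ holds. The set $Y$ is determined by $X$ but not by $Z$, so $\sigma$ fails.

If $i\in Z$, choose a set $K\subseteq U$ as follows. If some $w\in W$ lies outside $Z$, put $K=\{x,y,w\}$ for any $x\in X$ and $y\in Y$. Otherwise $XY\subseteq ST$. Since the condition fails, some $x\in X$ and $y\in Y$ lie both in $S$ or both in $T$, and we put $K=\{x,y\}$.

Let $i$ copy $U$, except that the zero assignment and the indicator of $K$ receive one common value. Any other value of $i$ determines all variables. The common value leaves two assignments, which differ exactly on $K$. Now $\tau$ holds, since $K$ meets $W$ or misses one of $S,T$. And $\sigma$ fails, since $K$ misses $Z$ and meets both $X$ and $Y$.

**Proof of (d):** Assume the stated condition. We have $S\subseteq X'Z'$ and $X'Z'Y\subseteq ST$, so decomposition and weak union turn $\tau$ into $I(i,X'Z',Y)$. Contraction with $\sigma'$ gives $I(X'+i,Z',Y)$. Then $\sigma$ follows by decomposition, preceded by weak union if $i\in Z$.

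Conversely, assume $L'\models\sigma$, and put $B=S\cup Z'$. Any model of $L$ becomes a model of $L'$ when $i$ is defined as a function of $S$.

If $i\notin Y$, call $Y$ *insulated* in a model of $L$ if its law at a value of $(X-i)\cup B$ depends only on the value of $Z'$. Define insulation of $X$ symmetrically. Suppose $Y$ is insulated in every model of $L$. Then the coin model shows that $Y\cap S=\varnothing$, and insulation is the statement $\sigma'$. So it suffices to find a side, not containing $i$, that is insulated in every model of $L$.

If $i\in X$, let $i$ copy $S$. Then $\sigma$ says that $Y$ is insulated. The case $i\in Y$ is symmetric.

Let $i\in Z$. Taking $i$ to be a copy of $S$ shows that, in every model of $L$, the law of $(X,Y)$ at each value of $B$ is a product. Suppose that $X$ is not insulated in a model $M_1$ and $Y$ is not insulated in a model $M_2$. By the product property, $M_1$ has two values $b_1,b_1'$ of $B$ that agree on $Z'$ and give different laws of $X$. Likewise, $M_2$ has two values $b_2,b_2'$ that agree on $Z'$ and give different laws of $Y$.

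In the product of $M_1$ and $M_2$, put $b=(b_1,b_2)$ and $b'=(b_1',b_2')$. Let $p,q$ be the laws of $X,Y$ at $b$, and let $p',q'$ be their laws at $b'$. Then $p\ne p'$ and $q\ne q'$. Let $i$ copy $S$, except that the $S$-parts of $b$ and $b'$ receive one common value. Condition on this value of $i$ and on the value of $Z'$ shared by $b$ and $b'$. This is the same as conditioning on $B\in\{b,b'\}$.

For distributions, the resulting law of $(X,Y)$ is $t\,p\otimes q+(1-t)\,p'\otimes q'$ with $0<t<1$. It differs from the product of its marginals by

$$t(1-t)\,(p-p')\otimes(q-q')\ne0.$$

For relations, the law is $(p\times q)\cup(p'\times q')$. We may order $b_1,b_1'$ so that $p\not\subseteq p'$, and $b_2,b_2'$ so that $q'\not\subseteq q$. A pair $(x,y)$ with $x\in p-p'$ and $y\in q'-q$ is then missing from the law. In both cases $\sigma$ fails, a contradiction. $\square$

**Theorem 1 (completeness for progressive lists):** For a progressive list, valid consequence, qualitative consequence, derivability and separation in the sweep graph coincide.

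**Proof:** Take $L$ in normal form and fix either reading of $\models$. Derivability implies $L\models\sigma$ because the axioms are sound. We show that $L\models\sigma$ implies derivability and is equivalent to separation. All conditions hold for trivial statements. For a nontrivial $\sigma=I(X,Z,Y)$ we use induction on $i=\max XYZ$. By Lemma 1(a) we may discard all $\tau_j$ with $j>i$. Consider the first step of the sweep.

If rule 3 applies, an edge joins $X$ to $Y$, and $L\not\models\sigma$ by Lemma 1(b) or 1(c).

If rule 2 applies, then $XY\subseteq ST$. The set $Z$ separates $X$ from $Y$ exactly when one of them lies in $S$ and the other in $T$. Lemma 1(c) gives both assertions.

If rule 1 applies, the sweep graph $H$ is the union of the clique on $S+i$ and the graph $H'$ drawn in the remaining steps. The node $i$ is isolated in $H'$. Whenever $Y\cap(S+i)=\varnothing$, the graph $H'$ is the sweep graph of $\sigma'$, since $[\sigma']=(XYZ-i)\cup S$. By Lemma 1(d) and induction, it remains to prove the following claim.

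*Claim: $Z$ separates $X$ from $Y$ in $H$ iff, possibly after interchanging $X$ and $Y$, the set $Y$ misses $S+i$ and $Z'$ separates $X'$ from $Y$ in $H'$.*

Suppose $Z$ separates $X$ from $Y$. The clique $(S+i)-Z$ cannot be connected in $H-Z$ to both of them. Name the sides so that it is not connected to $Y$. Then $Y$ misses $S+i$, and no path in $H-Z$ joins $Y$ to $X'$. Hence no path in $H'-Z'$ does.

Conversely, suppose that $Y$ misses $S+i$ and that a path in $H-Z$ leads from $Y$ to $X$. Follow it to its first node in $(X\cup S)+i$. This segment has at least one edge, and all its edges lie in $H'$. It therefore ends at a node other than $i$, hence at a node of $X'$. So $Z'$ does not separate $X'$ from $Y$ in $H'$. $\square$

**Theorem 2 (completeness for pooled lists):** For a pooled list, valid consequence, qualitative consequence and swap-separation coincide.

**Proof of completeness:** Suppose no set satisfies (2). Choose $J\subseteq V$ uniformly at random, and let the value of variable $i$ be the $\approx_i$-class of $J$. Call the resulting distribution $P_Z$.

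By induction on $i$, sets that agree on $\{1,\dots,i\}$ are $\approx_i$-equivalent. So the values of the predecessors of $i$ depend only on $J\cap U_{(i)}$, and the event $i\in J$ is independent of them.

Fix $S\in\mathcal S_i$. The value of $S$ determines the $\sim_i$-class of $J$. That class, together with whether $i\in J$, determines the value of $i$. Hence $P_Z$ obeys $I(i,S,U_{(i)}-S)$. Thus $P_Z$ obeys $L$, and so does its support.

The outcomes $\varnothing$ and $V$ give the same value to $Z$, because their classes were merged. If the support obeyed $I(X,Z,Y)$, some outcome would give $XZ$ the same value as $\varnothing$ does and $YZ$ the same value as $V$ does. That outcome would satisfy (2). So the support violates the statement, and therefore $P_Z$ violates it too.

**Proof of soundness:** Take a distribution or relation obeying $L$. For each occurring value $u$ of $U_{(i)}$, let $m_i(u)$ be the law of $i$ at $u$. The list says that, for every $S\in\mathcal S_i$, the law $m_i(u)$ is determined by the $S$-part of $u$.

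A *source* for $i$ is a function $\lambda_i$ that selects, from each law $m$ in the range of $m_i$, a value possible under $m$. A vector $\lambda=(\lambda_1,\dots,\lambda_n)$ of sources generates an assignment $F(\lambda)$ by the recursion

$$F_i(\lambda)=\lambda_i\big(m_i(F_1(\lambda),\dots,F_{i-1}(\lambda))\big).\tag{4}$$

By induction each initial segment of $F(\lambda)$ occurs, so (4) is well defined. Every occurring assignment equals $F(\lambda)$ for some $\lambda$.

Given two vectors $\lambda,\mu$ and a set $J$, let $(\lambda^J,\mu^J)$ be the pair obtained by exchanging their coordinates in $J$.

*Claim: If $F_Z(\lambda)=F_Z(\mu)$ and $J\approx_iK$, then $F_i(\lambda^J)=F_i(\lambda^K)$.*

Assume the claim for the predecessors of $i$. If $J\approx_SK$ with $S\in\mathcal S_i$, then $F(\lambda^J)$ and $F(\lambda^K)$ have the same $S$-part, so they give the same law $m_i$. By transitivity they give the same law whenever $J\sim_iK$. If $J$ and $K$ also agree on $\{i\}$, the same source is applied to this law, and (4) gives the same value. Finally, if $i\in Z$, the two merged classes carry the values $F_i(\lambda)$ and $F_i(\mu)$, which are equal. This proves the claim.

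Now let $J$ satisfy (2). Suppose that $\lambda$ generates $(x,y,z)$ and $\mu$ generates $(x',y',z)$. By the claim, $\lambda^J$ generates $(x,y',z)$. For relations this is the required conclusion. Applying the claim with $\lambda$ and $\mu$ interchanged shows also that $\mu^J$ generates $(x',y,z)$.

For a distribution $P$, draw all the values $\lambda_i(m)$ independently, each with law $m$. By (4) and the chain rule, $F(\lambda)$ has distribution $P$. Let $\mu$ be an independent copy of $\lambda$. The map $(\lambda,\mu)\mapsto(\lambda^J,\mu^J)$ is a probability-preserving bijection, so

$$P(x,y,z)\,P(x',y',z)\le P(x,y',z)\,P(x',y,z).$$

Interchanging $y$ and $y'$ gives equality. Summing over $x'$ and $y'$ gives $P(x,y,z)P(z)=P(x,z)P(y,z)$. $\square$

**Theorem 3 (complexity):** Implication from pooled lists is PSPACE-complete, even for two causal lists and a query on three variables.

**Proof:** Testing $J\sim_iK$ is a reachability problem in a graph on $2^n$ vertices, whose edges can be recognized by tests of $\approx_j$ with $j<i$. The procedure of Savitch [1970] solves it in polynomial space, plus the space of one such test. A test of $\approx_i$ needs a bounded number of tests of $\sim_i$. The recursion has $n$ levels, and the candidates for $J$ in (2) can be tried one after another. So the problem is in PSPACE.

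For hardness we pass through a *flipping problem*. Its input is a set $G$ and nonempty subsets $e_1,\dots,e_m$ of $G$, with $m\ge2$. If $A\subseteq G$ is constant on $e_t$, a *flip* of $e_t$ replaces $A$ by its symmetric difference with $e_t$. The question is whether flips lead from $\varnothing$ to $G$.

*Step 1: the flipping problem reduces to implication.* The variables are, in order, the elements of $G$, then $a,z$, then $d_1,\dots,d_m$, then $b_1,\dots,b_m$. Put $Q_t=(G-e_t)+d_t$ and

$$\mathcal S_g=\{\varnothing\}\ \ (g\in G),\qquad \mathcal S_a=\mathcal S_z=\{G\},\qquad \mathcal S_{d_t}=\{\{z\},e_t\},$$
$$\mathcal S_{b_1}=\{Q_1\},\qquad \mathcal S_{b_t}=\{\{b_{t-1}\},Q_t\}\ \ (t\ge2).$$

No variable has more than two parent sets, so this is a union of two causal lists. The query is $I(a,z,b_m)$. Call $J\cap G$ the *trace* of $J$.

Two sets are $\approx_z$-equivalent iff they agree on $G+z$ or are both constant on it. It follows that they are $\sim_{d_t}$-equivalent iff they agree on $e_t$ or are both constant on it. Indeed, this is an equivalence relation containing $\approx_z$ and $\approx_{e_t}$, and a set that is constant on $e_t$ agrees there with $\varnothing$ or with $V$. Hence $J\approx_{Q_t}K$ iff the two sets agree on $\{d_t\}$ and their traces are equal or differ by a flip of $e_t$.

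By induction on $t\ge2$, we have $J\sim_{b_t}K$ iff the traces are connected by flips of $e_1,\dots,e_t$. To see this, note that outside $G$ the relation $\approx_{Q_t}$ constrains only $d_t$, while $\approx_{b_{t-1}}$ constrains only $b_{t-1}$, and also $d_1$ when $t=2$. These constraints concern disjoint coordinates, so they disappear in the transitive closure.

A set satisfying (2) has empty trace, since $J\approx_a\varnothing$. Then $J\approx_{b_m}V$ shows that flips lead from $\varnothing$ to $G$. Conversely, if they do, $J=\{b_m\}$ satisfies (2). Theorem 2 completes the step.

*Step 2: the flipping problem is PSPACE-hard.* The following *token jumping* problem is PSPACE-complete [Kamiński et al., 2012]. Given a graph $(N,E)$ and independent vertex sets $C_0,C_1$ of equal size $k\ge1$, can $C_0$ be changed into $C_1$ by replacing one vertex at a time, with all intermediate sets independent?

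Call an independent set of size $k$ or $k-1$ a *position*. Two positions are *adjacent* if one arises from the other by deleting a vertex. The question is whether $C_0$ and $C_1$ lie in the same component of positions.

Let $G=N\cup E\cup\{\ell,p,q\}$, with three new elements. For $v\in N$, let $f_v$ consist of $\ell$, $v$ and the edges at $v$. For a position $C$, let $C^*$ consist of $p$, the vertices of $C$ and the edges meeting $C$, together with $\ell$ if $|C|=k$. The sets that may be flipped are all the $f_v$, together with $C_0^*$ and $G-C_1^*$.

If $|C|=k$, then $f_v$ can be flipped at $C^*$ iff $v\in C$, and the result is $(C-v)^*$. If $|C|=k-1$, it can be flipped iff $v\notin C$ and $C+v$ is independent, and the result is $(C+v)^*$. So these flips reproduce adjacency of positions. If $C_0$ and $C_1$ are connected, flips therefore lead from $\varnothing$ to $C_0^*$, then to $C_1^*$, then to $G$.

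Suppose instead that they lie in distinct components $\mathcal C_0$ and $\mathcal C_1$. Put

$$\mathcal F=\{\varnothing\}\cup\{f_v:v\in N\}\cup\{C^*:C\in\mathcal C_0\}\cup\{G-C^*:C\in\mathcal C_1\}.$$

We check that $\mathcal F$ is closed under flips, using the fact that flips commute with complementation.

- At $\varnothing$, every flip gives a member of $\mathcal F$.
- At $f_v$, the only flips are that of $f_v$, which gives $\varnothing$, and, if $v\in C_1$, that of $G-C_1^*$, which gives $G-(C_1-v)^*$.
- At $C^*$ or $G-C^*$, a flip of some $f_v$ replaces $C$ by an adjacent position.
- At $C^*$ or $G-C^*$, a flip of $C_0^*$ requires $C_0^*\subseteq C^*$, since both contain $p$. Then $C=C_0$, so within $\mathcal F$ the flip takes place at $C_0^*$ and gives $\varnothing$.
- At $C^*$ or $G-C^*$, a flip of $G-C_1^*$ requires $C^*\subseteq C_1^*$, since neither contains $q$. Then $C\subseteq C_1$, so $C\in\mathcal C_1$. Within $\mathcal F$ the flip takes place at $G-C^*$ and gives $C_1^*-C^*$, which is $\varnothing$ or some $f_v$.

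No member of $\mathcal F$ contains both $p$ and $q$. Hence flips do not lead from $\varnothing$ to $G$. $\square$
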